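# On-line Set Cover by Lottery, or a Shorter Way to Beat Murphy's Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Awerbuch, Azar and Fiat on the maximization version of on-line set cover. With $n$ sets and at most $m$ elements, both numbers known in advance, a randomized algorithm is $O(\log n\log m)$ competitive against an oblivious adversary. Our algorithm runs independent copies of a lottery, each of which picks one set, and the lottery is analyzed by comparing two lengths. We also derive the matching lower bound without Yao's principle, for all parameters for which it was originally proved.

As a by-product, when $k\le\min\{n,m\}/2$ sets may be accepted, the upper bound improves to $O(\log(n/k)\log(m/k))$.

## 1 Introduction

### 1.1 The Problem

There are $n$ sets $S_1,\dots,S_n$, possibly empty, whose contents are initially unknown. At most $m$ elements arrive one at a time, each with the list of sets that contain it. An algorithm knows $n$ and $m$ and may irrevocably *accept* up to $k$ sets, whenever it likes. An element is *counted* if a set containing it is accepted before or upon its arrival. The *profit* is the number of counted elements.

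Let $l$ be the largest number of elements covered by $k$ sets. A randomized algorithm is *$\rho$ competitive* if its expected profit is at least $l/\rho$ on every fixed input sequence. In other words, the adversary is oblivious: it knows the algorithm but does not see its coins.

### 1.2 Related work

The problem and its $\Theta(\log n\log m)$ bound are due to Awerbuch, Azar and Fiat [AAF]. Their algorithm gives each set a random threshold on its marginal revenue. Accepting one set changes the revenues of the others, so the thresholds interact. The analysis compares each run with an off-line approximation algorithm and proves monotonicity in each threshold. It then locates a critical value of that threshold, shifts probability past it, and bounds an error term. The lower bound uses a random input and a version of Yao's principle for expected ratios.

Awerbuch, Azar, Fiat and Leighton [AAFL96] treat a wider class of commitment problems, using selection probabilities that grow exponentially with past performance. For the present problem they obtain the ratio $O(\log n\log(m/k))$, which we quote from [BNRS12].

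Buchbinder, Naor, Ravi and Singh [BNRS12] extend the problem to matroids. They solve a restricted linear program on-line and round the solution, losing another logarithmic factor. Their updates are multiplicative, as in weighted majority [LW94] and in the minimization version of on-line set cover [AAABN03]. Their Lemma 3.3, which charges the growth of a variable to its fractional profit, is the closest precedent for our Lemma 2.1.

We borrow three further ideas. Running $k$ single-choice algorithms in a row, each rewarded for what its predecessors miss, comes from the work on regret minimization of Streeter and Golovin [SG08] and of Radlinski, Kleinberg and Joachims [RKJ08]. Guessing the scale of the optimum at random is done in [AAF], and our hard input has the same shape as theirs. Finally, an oblivious adversary that computes the algorithm's probabilities is familiar from paging [FKLMSY91].

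### 1.3 Our results

We prove the main theorem of [AAF] in the following explicit form. Throughout, $\log$ denotes the logarithm to base 2.

**Theorem 1.1** *The following hold for all positive integers $n$, $m$ and $k$.*

- *The randomized algorithm of Section 2 has competitive ratio at most $1+2(1+\log m)\ln(n+1)$. For $n,m\ge2$ this is $O(\log n\log m)$.*
- *If positive integers $y,z$ satisfy $n\ge kz2^{y-1}$ and $m\ge k2^{y+z}$, then every randomized algorithm has competitive ratio at least $yz/4$, even on disjoint sets. For $k=1$ and fixed $\delta>0$, this gives $\Omega(\log n\log m)$ whenever $m\ge4$ and $(\log m)^{1+\delta}\le n\le m^{1/\delta}$.*

The lower bound proved in [AAF] is $yz/4$ for $k=1$, $n\ge z2^y$ and $m\ge 2^{y+z}$, so the second item contains it. Some condition relating $n$ and $m$ is unavoidable. For $k=1$, accepting a uniformly random set is $n$ competitive, and accepting the first set to receive an element is $m$ competitive.

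The simplification comes from reducing to $k=1$ first. With only one set to accept, there are no marginal revenues to track. The possible decisions are also mutually exclusive, so we can prescribe their probabilities as the lengths of disjoint intervals. This removes the off-line approximation algorithm and the whole analysis of thresholds, and it needs no linear program. The lower bound uses one fixed sequence and treats all $k$ at once. No outside result is needed.

Small changes to the two proofs give the dependence on $k$.

**Theorem 1.2** *For $k\le n$, some randomized algorithm has competitive ratio at most $1+4\lceil\log(1+m/k)\rceil\ln(1+n/k)$. For fixed $0<\delta<1$ and sufficiently large $m/k$, the optimal ratio is $\Theta(\log(n/k)\log(m/k))$ whenever*
$$(\log(m/k))^{1+\delta}\le n/k\le 2^{(m/k)^{1-\delta}}.$$

Section 2 contains the upper bounds and Section 3 the lower bounds. The additions for Theorem 1.2 come at the end of each section and are not used for Theorem 1.1.

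## 2 Algorithms and their analysis

### 2.1 Basic definitions

A *picker* is an on-line algorithm that accepts at most one set.

A *row* consists of $k$ copies of a picker, with independent coins. Each arriving element is offered to the first copy. A copy that is offered an element processes it, and *keeps* it if the copy's accepted set now contains it. Otherwise the element is offered to the next copy, if there is one.

The row accepts every set that one of its copies accepts. It therefore accepts at most $k$ sets, and every kept element is counted.

### 2.2 Reduction to a Single Set

**Theorem 2.1** *If a picker is $\rho$ competitive for $k=1$, then a row of $k$ copies is $\rho+1$ competitive for $k$ sets.*

**Proof:** Fix the input and an optimal family $O$, which covers $l$ elements. Let $P_i$ be the number of elements kept by copy $i$, and let $P=\sum_iP_i$. The profit of the row is at least $P$.

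Let $r_i$ be the number of elements covered by $O$ that are offered to copy $i$. An element that no copy keeps is offered to every copy, so $r_i\ge l-P$ in every run.

Condition on the coins of copies $1,\dots,i-1$. This fixes the input of copy $i$ and leaves its own coins random. Some set of $O$ contains at least $r_i/k$ elements of that input. Hence
$$E(P_i\mid\text{coins of copies }1,\dots,i-1)\ \ge\ \frac{r_i}{k\rho}.\tag{1}$$
Taking expectations and summing over $i$ gives $E(P)\ge(l-E(P))/\rho$, that is, $E(P)\ge l/(\rho+1)$. ■

### 2.3 The On-line Algorithm

Our picker is called LOTTERY. Its *tickets* are the points of $[0,\infty)$, which it issues to the sets from left to right in half-open intervals. Let $L=1+\lfloor\log m\rfloor$.

1. Draw a guess $g$ uniformly from $\{1,2,4,\dots,2^{L-1}\}$ and put $a=(n+1)^{1/g}$.
2. Independently, draw a winning ticket $\theta$ uniformly from $[0,2n)$. Issue the interval $[j-1,j)$ to $S_j$, for $1\le j\le n$.
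3. When an element arrives, go through the sets containing it in order of index. Issue to each just enough new tickets to multiply the total length it holds by $a$.

A set is accepted at the moment it receives $\theta$. No ticket is issued twice, so at most one set is accepted.

**Theorem 2.2** *For $k=1$, LOTTERY is $2L\ln(n+1)$ competitive.*

Theorems 2.1 and 2.2 together give the first item of Theorem 1.1.

### 2.4 The Analysis

Fix the input and any value $a>1$. Which tickets go to which set does not depend on $\theta$. In the end $S_j$ holds length $a^{|S_j|}$, so the tickets issued in step 3 form the interval $[n,n+D)$, where
$$D=\sum_j\left(a^{|S_j|}-1\right).$$

**Lemma 2.1** *The expected profit, over the choice of $\theta$, is at least $\dfrac{\min\{D,n\}}{2n\ln a}$.*

**Proof:** For an element $e$, let $I_e$ be the interval of tickets issued upon its arrival. Let $H_e\supseteq I_e$ consist of all tickets held just afterwards by the sets containing $e$. Then $e$ is counted exactly when $\theta\in H_e$. By step 3, the lengths satisfy
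$$|I_e|=(1-1/a)\,|H_e|.$$
Since $I_e$ is the rightmost part of $H_e$, discarding the tickets outside $[0,2n)$ either removes all of $I_e$ or removes the same length from both. Neither increases the share of $I_e$ in $H_e$. Therefore
$$\Pr(\theta\in I_e)\ \le\ (1-1/a)\Pr(\theta\in H_e)\ \le\ \ln a\cdot\Pr(e\text{ is counted}).$$
Now sum over $e$. The intervals $I_e$ partition $[n,n+D)$, so the left side sums to $\min\{D,n\}/(2n)$. The right side sums to $\ln a$ times the expected profit. ■

**Proof of Theorem 2.2:** Here $l$ is the size of the largest set. If $g\le l$, that set alone gives $D\ge a^g-1=n$. By Lemma 2.1, such a guess earns in expectation at least
$$\frac1{2\ln a}=\frac{g}{2\ln(n+1)}.$$
Since $l\le m$, each power of two $g\le l$ is drawn with probability $1/L$. These powers add up to at least $l$, so the expected profit is at least $l/(2L\ln(n+1))$. ■

### 2.5 The Dependence on k

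For the upper bound of Theorem 1.2, put $\lambda=\ln(1+n/k)$ and run a row of lotteries with
$$L=\lceil\log(1+m/k)\rceil,\qquad a=(1+n/k)^{1/g}.$$
The proof of Theorem 2.1 uses the picker's guarantee only through (1), so it suffices to verify (1) with $\rho=4L\lambda$. Suppose that $k$ sets cover $r\le m$ elements of a copy's input. We find one guess that earns at least $r/(4k\lambda)$ in expectation.

- If $r\ge k$, take the power of two $g$ with $r/(2k)<g\le r/k$. It is a possible guess because $g\le m/k<2^L$. Convexity, applied to the $k$ sets, gives $D\ge k(a^{r/k}-1)\ge n$. Lemma 2.1 then gives at least $g/(2\lambda)\ge r/(4k\lambda)$.
- If $r<k$, take $g=1$. Then $a^c-1\ge cn/k$ for every integer $c\ge0$, so $D\ge rn/k$. Lemma 2.1 gives at least $r/(2k\lambda)$.

This guess is drawn with probability $1/L$, which proves (1). ■

## 3 The lower bounds

Let $n\ge kz2^{y-1}$ and $m\ge k2^{y+z}$, and fix a randomized algorithm that is $\rho$ competitive on disjoint sets. After any prefix of the input, define the *weight* of a set as the probability that the algorithm has accepted it so far. Weights never decrease, and their sum is at most $k$. They depend only on the algorithm and the prefix, so an oblivious adversary may use them.

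The sequence has phases $i=0,\dots,z-1$. Each phase starts with $k2^{y-1}$ unused sets, called *live*, and has $y$ steps. In a step of phase $i$, every live set receives $2^i$ new elements that belong to no other set. The heavier half of the live sets then *retires*, with ties broken by index. The last step is an exception: after it, all $k$ remaining sets retire. In total we use $kz2^{y-1}\le n$ disjoint sets and $k(2^y-1)(2^z-1)\le m$ elements.

Let $p_i$ be the total weight of the sets of phase $i$, each measured when it retires. Since weights never decrease, $\sum_ip_i\le k$.

The expected profit from a step of phase $i$ is at most $2^i$ times the total weight of the live sets after that step's arrivals. The sets that then retire carry at least half of this weight. Hence the expected profit from phase $i$ is at most $2^{i+1}p_i$.

The prefix ending with phase $i$ is itself a legal input, on which the last $k$ sets to retire cover $ky2^i$ elements. An on-line algorithm treats this prefix just as it does within the full sequence. Thus
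$$ky2^i\ \le\ \rho\sum_{h\le i}2^{h+1}p_h .$$
Dividing by $2^i$ and summing over $i$, we get
$$kyz\ \le\ 2\rho\sum_hp_h\sum_{i\ge h}2^{h-i}\ \le\ 4\rho k ,$$
so $\rho\ge yz/4$.

To express this in terms of $n$ and $m$, let $k=1$, $m\ge4$ and $(\log m)^{1+\delta}\le n\le m^{1/\delta}$. The values
$$z=\lfloor(\log m)/2\rfloor,\qquad y=\min\{z,\ 1+\lfloor\log(n/z)\rfloor\}$$
are admissible. We have $z\ge(\log m)/4\ge\delta(\log n)/4$ and $n/z\ge n^{\delta/(1+\delta)}$. Hence $yz=\Omega(\log n\log m)$, and Theorem 1.1 is proved. ■

**The lower bound of Theorem 1.2.** Overlapping sets need fewer elements. Split the sets of each phase into $k$ equal groups. In each step of phase $i$, give each group $2^i$ new elements shared by all its live sets. Then retire the heavier half of the live sets within each group, or the single survivor after the last step.

By the union bound, the estimate for the profit of a step still holds. The $k$ survivors lie in different groups, so they still cover $ky2^i$ elements. Hence $\rho\ge yz/4$ whenever $n\ge kz2^{y-1}$ and $m\ge ky2^z$.

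In the range of Theorem 1.2, take $z=\lfloor\delta\log(m/k)\rfloor$ and $y=\lfloor\log(n/(kz))\rfloor$. Both are positive when $m/k$ is large. The condition on $n$ holds by the choice of $y$. The condition on $m$ holds because $y\le(m/k)^{1-\delta}$ and $2^z\le(m/k)^\delta$. Finally, $n/(kz)\ge(n/k)^{\delta/(1+\delta)}$, so $yz=\Omega(\log(n/k)\log(m/k))$. ■
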